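# MINIMAX ESTIMATION OF CONDITIONAL QUANTILES WHEN DESIGN AND RESPONSES MIX AT DIFFERENT RATES

Claude

*Autonomous unpublished manuscript*

**Summary.** A conditional quantile at a point is estimated from a strictly stationary sample. The design is absolutely regular at rate $m^{-a}$, and the responses, given the whole design, are absolutely regular at rate $m^{-b}$. Under strict exogeneity and local smoothness and positivity conditions, but without joint densities, the minimax rate in probability is found for all $a,b>0$ with $b\ne1$. It is attained by one estimator, which uses the smoothness and positivity constants but not the mixing rates. For some exponents below 1, the nearest-neighbor estimator misses this rate by a power of $n$, however the number of neighbors is chosen.

2020 Mathematics Subject Classification: Primary 62G08; Secondary 62G20, 62C20, 60G10.

Key words and phrases: Absolute regularity, conditional absolute regularity, conditional quantile, minimax rate, adaptation, nearest-neighbor estimator, declustering.

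## 1. Introduction

Let $\{(X_t,Z_t)\}$ be strictly stationary, and let $\theta$ be the $p$-quantile of $Z_t$ given $X_t=x_0$. Bhattacharya and Gangopadhyay [2] studied its nearest-neighbor and kernel estimators for independent data. Yoshihara [16] treated dependent data under an unusual pair of hypotheses: $\{X_t\}$ is absolutely regular, and $\{Z_t\}$ is absolutely regular *conditionally on all the $X_t$*. He bounded both coefficients by one sequence and assumed nothing about the joint density of $(X_0,X_m)$.

We ask what each of the two hypotheses is worth. If the coefficients decay like $m^{-a}$ and $m^{-b}$, how well can $\theta$ be estimated, and must $a$ and $b$ be known?

Under Conditions I–III below we determine the minimax rate for $b\neq1$ and attain it without knowing $a$ or $b$. For example, with a real covariate, smoothness two, $a\ge1/4$ and $b>1$, the rate is

$$n^{-2\gamma/(5\gamma+1)},\qquad \gamma=\max(a,b).$$

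Only the *better* exponent matters here. For $b<1$ the exponents can interact, and it can become necessary to weight the neighbors according to their positions in time.

For independent data with smoothness $s$ in dimension $d$, the rate is $n^{-s/(2s+d)}$ (Stone [11], Chaudhuri [3]). Work on mixing data usually recovers it with the help of bounded joint densities; see, e.g., Honda [8]. Viennet [14] avoids these for the integrated risk of density estimators, and Gao, Hou and Lin [6] avoid them for nearest-neighbor radii.

The closest minimax results concern long-memory errors, with a fixed design (Hall and Hart [7]) or an i.i.d. design independent of the errors (Yang [15]). In [15] the rate is the slower of the independent-data rate and the rate for estimating a mean. Our formula takes that shape as $a\to\infty$. Its term $b/(1+b)$ also occurs in the empirical process bounds of Deb and Mukherjee [4]. We know of no earlier matching bounds in which both the design and the responses are dependent with separate mixing rates.

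Our estimator borrows three ideas. Discarding neighbors that are close in time goes back at least to Theiler [12]. Inverting a non-monotone distribution estimate by integration is used by Dette and Volgushev [5]. The bandwidth rule is Lepskii's [10], with known bias and unknown variance, as in Jain, Orlitsky and Ravindrakumar [9].

## 2. The main results

Let $\{(X_t,Z_t):t\in\mathbf Z\}$ be strictly stationary in $\mathbf R^d\times\mathbf R$, and let $\mathcal X$ be the σ-algebra generated by all the $X_t$. We observe $t=1,\dots,n$ and take $x_0=0$. Write $|x|$ for the maximum norm and $Q=[-\frac12,\frac12]^d$. Fix $0<p<1$, $s>0$, $\Lambda\ge2$ and $A>0$, and put $\sigma=s/d$.

**Condition I.** $X_0$ has a density which is at least $1/\Lambda$ on $Q$.

**Condition II.** There is a conditional distribution function $G(z|x)$ with the following properties.

(i) $P(Z_t\le z\mid\mathcal X)=G(z|X_t)$ (strict exogeneity).

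(ii) For each $z\in[0,1]$ there is a polynomial $\pi_z$ of degree less than $s$ with $|G(z|x)-\pi_z(x)|\le\Lambda|x|^s$ on $Q$.

(iii) The $p$-quantile $\theta$ of $G(\cdot|0)$ lies in $(0,1)$, and $\{G(z|0)-p\}/(z-\theta)\ge1/\Lambda$ for $z\in[0,1]$, $z\ne\theta$.

For σ-algebras $\mathcal A,\mathcal B$, let $\beta(\mathcal A,\mathcal B)=E\sup_{B\in\mathcal B}|P(B|\mathcal A)-P(B)|$. Put

$$\beta_X(m)=\beta(\sigma(X_u:u\le0),\ \sigma(X_u:u\ge m)).$$

Let $\beta_t(m|\mathcal X)$ be the same coefficient between $\sigma(Z_u:u\le t)$ and $\sigma(Z_u:u\ge t+m)$, computed under the regular conditional probability given $\mathcal X$. Its expectation $\beta_{Z|X}(m)$ does not depend on $t$, and is the quantity in (2.4) of [16].

**Condition III.** $\beta_X(m)\le Am^{-a}$ and $\beta_{Z|X}(m)\le Am^{-b}$ for all $m\ge1$.

Let $\mathcal P(a,b)$ be the class of laws satisfying Conditions I–III. Define

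$$\kappa=\min\Big\{\frac{\sigma}{2\sigma+1+\omega},\ \frac{\sigma a}{1+a},\ \frac{b}{1+b}\Big\},\tag{2.1}$$

where

$$\omega=\begin{cases}\min\Big\{\dfrac1a,\ \dfrac1b\Big\},& b\ge1,\\[2mm] \min\Big\{\dfrac1a,\ 1+\dfrac{1-b}{a},\ \dfrac{1+\sigma(1-b)}{b}\Big\},& b<1.\end{cases}\tag{2.2}$$

We now construct the estimator. Let $\Pi$ be the space of polynomials of degree less than $s$, and let $q=\dim\Pi$. Choose $q$ interior points of $Q$ at which interpolation from $\Pi$ is unique, and cubes $Q_1,\dots,Q_q\subset Q$ of a common volume $v$ around them. By continuity of matrix inversion, if the cubes are small enough there is a constant $\Lambda_1$ with the following property. For any $h>0$ and any probability measures $\nu_i$ on $hQ_i$, there are unique numbers $\lambda_i$ with

$$\sum_{i=1}^q\lambda_i\int\pi\,d\nu_i=\pi(0)\quad(\pi\in\Pi),\qquad\text{and}\qquad\sum_{i=1}^q|\lambda_i|\le\Lambda_1.\tag{2.3}$$

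Fix an integer $j_0\ge1$ with $2^{-j_0}\le v/\Lambda$. At *level* $j\ge0$ put

$$h=h_j=2^{-j},\qquad \varepsilon=\varepsilon_j=2^{-j_0}h_j^d.$$

Then $P(X_0\in hQ_i)\ge\varepsilon$ for each $i$.

Given an integer $L\in[1,n]$, cut $\{1,\dots,n\}$ into consecutive blocks of length $L/(2\varepsilon)$, the last possibly shorter. In each block retain the first $L$ times at which $X_t\in hQ_i$, or all of them if there are fewer. Let $S_i(L)$ be the set of retained times. Call $L$ *admissible* if $\#S_i(L)\ge n\varepsilon/32$ for every $i$, and let $\hat L$ be the least admissible value.

Apply (2.3) to the empirical measures of the points $X_t$, $t\in S_i(\hat L)$, and set

$$w_t=\sum_{i=1}^q\lambda_i\frac{I(t\in S_i(\hat L))}{\#S_i(\hat L)},\qquad
\hat\theta_{(j)}=\int_0^1 I\Big(\sum_{t=1}^nw_tI(Z_t\le z)<p\Big)\,dz.\tag{2.4}$$

If no value is admissible, put $\hat L=\infty$ and $\hat\theta_{(j)}=0$.

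Finally, let $D=6\Lambda^2\Lambda_1$. Take the largest $j\le n$ for which the intervals

$$[\hat\theta_{(i)}-Dh_i^s,\ \hat\theta_{(i)}+Dh_i^s],\qquad 0\le i\le j,\tag{2.5}$$

have a common point, and let $\check\theta_n$ be the midpoint of their intersection. This estimator does not involve $a$, $b$ or $A$.

**Theorem 1.** *For all $a,b>0$ with $b\ne1$,*

$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(a,b)}P(|\check\theta_n-\theta|>Mn^{-\kappa})=0.\tag{2.6}$$

**Theorem 2.** *Let $a,b>0$ and $A\ge A_0=4\max(a^a,b^b)$. There is $c>0$ such that, for every $n$ and every estimator $\vartheta_n$,*

$$\sup_{P\in\mathcal P(a,b)}P(|\vartheta_n-\theta|\ge cn^{-\kappa})\ge\frac14.\tag{2.7}$$

The exponent $\kappa$ is continuous in $b$, and the classes decrease as $b$ increases. So for $b=1$, (2.6) holds with any exponent smaller than $\kappa$. We do not determine a possible logarithmic factor in that case.

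Next, let $Z_{n,1},\dots,Z_{n,n}$ be the responses arranged by increasing $|X_t|$. The nearest-neighbor estimator is

$$\hat\theta_{n,k}=\inf\{z:\hat G_{n,k}(z)\ge p\},\qquad \hat G_{n,k}(z)=k^{-1}\sum_{i=1}^kI(Z_{n,i}\le z).$$

The uniform-kernel estimator with a nonempty window equals $\hat\theta_{n,k}$ for a random $k$.

**Theorem 3.** *Let $\gamma=\max(a,b)<1$, $A\ge A_0$, and*

$$\kappa'=\frac{\sigma\gamma}{(1+\sigma)(1+\gamma)}.$$

*There is $c>0$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P(a,b)}P\Big(\min_{1\le k\le n}|\hat\theta_{n,k}-\theta|\ge cn^{-\kappa'}\Big)\ge c.\tag{2.8}$$

If $b/(1+\sigma)<a\le b<1$, each of the three terms in (2.1) exceeds $\kappa'$. For instance, when $d=1$, $s=2$ and $a=b=1/2$, the minimax rate is $n^{-2/7}$. Even the best $k$ chosen with hindsight gives no better than $n^{-2/9}$ in the worst case.

**Remark 1.** Condition II (i) is used, though not listed, in [16] (see the proof of Lemma 7 there). Without it, no estimator is uniformly consistent.

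Indeed, let the $X_t$ be independent and uniform on $Q$. Fix two disjoint subsets of $Q$ of volume $n^{-2}$, and let $\Theta_t=\pm1$ record which was visited last before time $t$. Given $\mathcal X$, let the $Z_t$ be independent with distribution functions $z+\Theta_tz(1-z)/2$ on $[0,1]$. Both mixing coefficients vanish, and $(X_t,Z_t)$ is uniform on $Q\times[0,1]$.

Now $\Theta_1$ is independent of $X_1,\dots,X_n$, and $\Theta_1=\dots=\Theta_n$ with probability at least $1-2/n$. So the sample is within total variation distance $\frac12+\frac1n$ of an i.i.d. sample whose responses have distribution function $z+z(1-z)/2$. The two quantiles differ by a constant.

## 3. Preliminaries

The letters $C$ and $c$ denote positive constants depending only on $p,s,d,\Lambda,A,a,b$. In Lemmas 1–4 the law belongs to $\mathcal P(a,b)$. At a given level put

$$L_0=\lceil(4A/\varepsilon)^{1/a}\rceil\le C\varepsilon^{-1/a},\qquad a'=\min(a,1/2).$$

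**Lemma 1.** $P(\hat L>L_0)\le C(n\varepsilon^{1+1/a})^{-a'}$.

**Proof.** Let $T=L_0/(2\varepsilon)$. We may assume $n\ge T$, since otherwise the bound is trivial. Fix $i$, and choose $B\subset hQ_i$ with $P(X_0\in B)=\varepsilon$. Let $N_t$ count the visits to $B$ at times $1,\dots,t$, with $N_t=0$ for $t\le0$.

For $t\le T$, Markov's inequality gives $P(N_{t-L_0}\ge L_0)\le T\varepsilon/L_0=1/2$. Hence

$$P(X_t\in B,\ N_{t-L_0}<L_0)\ge\frac\varepsilon2-\beta_X(L_0)\ge\frac\varepsilon4.$$

This event occurs for at most $\min(N_T,2L_0)$ values of $t\in[1,T]$, because $N_t<2L_0$ whenever it occurs. Therefore

$$E\min(N_T,L_0)\ge T\varepsilon/8=L_0/16.$$

Let $R_l$ be the number of elements of $S_i(L_0)$ in the $l$th block, for $l\le m=\lfloor n/T\rfloor$. Then $0\le R_l\le L_0$ and $ER_l\ge L_0/16$. For $l\ne l'$ we have $|\mathrm{Cov}(R_l,R_{l'})|\le L_0^2\beta_X(|l-l'|)$, so that

$$\mathrm{Var}\sum_{l\le m}R_l\le CL_0^2m^{2-a'}.$$

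By Chebyshev's inequality, $\sum R_l\ge mL_0/32\ge n\varepsilon/32$ outside an event of probability $Cm^{-a'}$. Since $m\ge cn\varepsilon^{1+1/a}$, summing over $i$ completes the proof. □

Put

$$W(\ell)=\frac{\min(\ell,L_0)}{n\varepsilon}+\frac{\ell}{n}\qquad(\ell\ge1).\tag{3.1}$$

A time interval $H$ with $\ell$ elements contains at most $\min(\ell,2\varepsilon\ell+2\hat L)$ elements of $S_i(\hat L)$. Thus, on $\{\hat L\le L_0\}$,

$$\sum_t|w_t|\le\Lambda_1,\qquad\sum_{t\in H}|w_t|\le64\Lambda_1W(\ell).\tag{3.2}$$

Fix $K\ge1$ and let $\ell_1=\lceil Kn^{1/(1+b)}\rceil$. For real $\ell_0\ge1$ define

$$\Sigma(\ell_0)=W(\ell_0)+n\sum_{\ell_0\le\ell\le\ell_1}W(\ell)^2\ell^{-1-b}.\tag{3.3}$$

Here and below, sums over $\ell$ run over powers of 2.

**Lemma 2.** *On an enlarged probability space there are $Z_1^*,\dots,Z_n^*$ such that*

$$P(Z_t^*\ne Z_t\ \text{for some }t\le n)\le AK^{-1-b}\tag{3.4}$$

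*and, at every level and for all $z$ and $\ell_0$,*

$$E\Big[I(\hat L\le L_0)\Big(\sum_tw_t\{I(Z_t^*\le z)-G(z|X_t)\}\Big)^2\Big]\le C\Sigma(\ell_0).\tag{3.5}$$

**Proof.** Berbee's lemma [1] says the following. For random elements $V,V'$ of Polish spaces, one can construct, using an independent uniform variable, a copy $V^*$ of $V$ which is independent of $V'$ and satisfies $P(V^*\ne V)=\beta(\sigma(V'),\sigma(V))$.

Cut $\{1,\dots,n\}$ into blocks of length $\ell_1$. Conditionally on $\mathcal X$, apply the lemma successively to the odd blocks of responses, and then to the even blocks. Each starred block has the conditional law of the original block. The odd starred blocks are conditionally independent, and so are the even ones. The probability of a discrepancy is at most $(n/\ell_1)\beta_{Z|X}(\ell_1)$, which gives (3.4).

The weights are $\mathcal X$-measurable, and the summands in (3.5) are conditionally centered by Condition II (i). So the left side of (3.5) is at most

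$$2E\Big[I(\hat L\le L_0)\sum_{t,t'}|w_tw_{t'}|\,\big|\mathrm{Cov}\big(I(Z_t\le z),I(Z_{t'}\le z)\mid\mathcal X\big)\big|\Big],$$

where $t$ and $t'$ lie in the same block. By (3.2), the pairs with $|t-t'|<4\ell_0$ contribute at most $CW(\ell_0)$.

Each other pair with $t<t'$ satisfies $2\ell\le t'-t<4\ell$ for some power of 2 with $\ell_0\le\ell\le\min(\ell_1,n)$. If $(r-1)\ell<t\le r\ell$, then $(r+1)\ell<t'\le(r+4)\ell$, and the conditional covariance is at most $\beta_{r\ell}(\ell|\mathcal X)$ in modulus. By (3.2), the pairs belonging to a given $\ell$ contribute at most

$$C\,W(\ell)W(3\ell)\sum_{r\le\lceil n/\ell\rceil}E\beta_{r\ell}(\ell|\mathcal X)\le CnW(\ell)^2\ell^{-1-b}.$$

Summing over $\ell$ proves (3.5). □

**Lemma 3.** *If $b\ne1$ and $\varepsilon\ge n^{-\kappa/\sigma}$, then $\inf_{\ell_0}\Sigma(\ell_0)\le CKn^{-2\kappa}$.*

**Proof.** Put $\tau=n^{-2b/(1+b)}\le n^{-2\kappa}$. Then

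$$n^{-1}\sum_{\ell\le\ell_1}\ell^{1-b}\le C(n^{-1}+K\tau).$$

Since $W(\ell)\le2\ell/n$ for $\ell\ge L_0/\varepsilon$,

$$\Sigma(L_0/\varepsilon)\le C(n^{-1}\varepsilon^{-1-1/a}+K\tau).\tag{3.6}$$

Since $W(\ell)\le2\ell/(n\varepsilon)$ for all $\ell$,

$$\Sigma(\varepsilon^{-1/b})\le Cn^{-1}\varepsilon^{-1-1/b}\qquad(b>1),\tag{3.7}$$

$$\Sigma(1)\le CK\tau\varepsilon^{-2}\qquad(b<1).\tag{3.8}$$

For $b<1$ we also have $\sum_\ell\min(\ell,L_0)^2\ell^{-1-b}\le CL_0^{1-b}$, whence

$$\Sigma(1)\le C(n^{-1}\varepsilon^{-2-(1-b)/a}+K\tau)\qquad(b<1).\tag{3.9}$$

Let $\rho=1/(2\sigma+1+\omega)$. Then $\kappa\le\sigma\rho$, and so $\varepsilon\ge n^{-\rho}$.

If $\omega$ equals $1/a$, $1/b$ or $1+(1-b)/a$ in (2.2), use (3.6), (3.7) or (3.9), respectively. The first term there is $n^{-1}\varepsilon^{-1-\omega}\le n^{-2\sigma\rho}$. In the remaining case $\rho=b/\{(1+b)(1+\sigma)\}$, so $\tau\varepsilon^{-2}\le n^{-2\sigma\rho}$, and we use (3.8). □

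Let $\hat\theta^*_{(j)}$ be (2.4) computed with $Z_t^*$ in place of $Z_t$.

**Lemma 4.** *Under the assumptions of Lemma 3,*

$$P(\hat L\le L_0,\ |\hat\theta^*_{(j)}-\theta|>Dh^s)\le CKn^{-2\kappa}h^{-2s}.$$

**Proof.** We work on $\{\hat L\le L_0\}$. By (2.3) and Condition II (ii),

$$\Big|\sum_tw_tG(z|X_t)-G(z|0)\Big|\le\Lambda\Lambda_1h^s\qquad(0\le z\le1).$$

Put $y=2\Lambda^2\Lambda_1h^s=Dh^s/3$. Let $F$ be the set of $z\in[0,1]$ such that $|z-\theta|\ge y$ and the integrand defining $\hat\theta^*_{(j)}$ differs from $I(z<\theta)$. Writing $|F|$ for its Lebesgue measure, we have

$$|\hat\theta^*_{(j)}-\theta|\le2y+|F|.$$

By Condition II (iii), $z\in F$ forces the centered sum in (3.5) to have modulus at least $|z-\theta|/(2\Lambda)$. Lemmas 2 and 3 and Chebyshev's inequality therefore give

$$E\{I(\hat L\le L_0)|F|\}\le CKn^{-2\kappa}\int_y^\infty u^{-2}du=CKn^{-2\kappa}/y.$$

Now apply Markov's inequality to the event $|F|>y$. □

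We next prepare the models for the lower bounds. Put $U(z)=z(1-z)/2$. Fix a smooth function $\psi:\mathbf R^d\to[0,1]$ which vanishes outside $Q$ and equals 1 near the origin. For $|\eta|\le1$ and $0<h\le1$ let

$$G_{\eta,h}(z|x)=z+\eta\,\psi(x/h)U(z)\qquad(0\le z\le1).\tag{3.10}$$

Its density in $z$ lies between $1/2$ and $3/2$, and $|\psi(x)-1|\le C|x|^s$. Hence there is $c_1\in(0,1/3]$ such that $G_{\eta,h}$ satisfies Conditions II (ii) and (iii) whenever $0\le\eta\le c_1h^s$. Its $p$-quantile $\theta_\eta$ at $x=0$ then satisfies

$$\theta_0=p,\qquad p-\theta_\eta\ge\tfrac23\eta U(p).\tag{3.11}$$

For a probability law $\mu$ on $\mathbf R$ and a real $L\ge1$, a *$(\mu,L)$-chain* is a stationary Markov chain which, at each step, is redrawn from $\mu$ with probability $1/L$ and otherwise keeps its value. Its coefficient of absolute regularity at lag $m$ is

$$\Delta(\mu)(1-1/L)^m,\qquad\text{where }\Delta(\mu)=1-\sum_y\mu\{y\}^2.$$

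For $0<\varepsilon\le1$, the *$(\varepsilon,L)$-design* is defined as follows. Let $\{\chi_t\}$ be a $(\mathrm{Bernoulli}(\varepsilon),L)$-chain. Given this chain, the $X_t$ are independent, uniform on $\varepsilon^{1/d}Q$ if $\chi_t=1$, and uniform on the rest of $Q$ otherwise. Each $X_t$ is then uniform on $Q$, and it determines $\chi_t$.

**Lemma 5.** *Let $1\le\ell\le L$. Take an $(\varepsilon,L)$-design $\{X_t\}$, a $(\mu,\ell)$-chain $\{\Theta_t\}$, and i.i.d. uniform variables $\{\Xi_t\}$, the three sequences being independent. Let $Z_t$ be a fixed measurable function of $(X_t,\chi_t\Theta_t,\Xi_t)$. Then Condition III holds provided that $A\ge A_0$ and*

$$\varepsilon(1-\varepsilon)L^a\le1,\qquad\Delta(\mu)\,\varepsilon\,\ell^b\le2.\tag{3.12}$$

**Proof.** The design is obtained from $\{\chi_t\}$ by independent randomization, so

$$\beta_X(m)\le2\varepsilon(1-\varepsilon)e^{-m/L}.$$

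Let $-\zeta$ be the last time $t\le0$ with $\chi_t=1$. Given $\mathcal X$, the responses up to time 0 involve $\Theta_t$ only for $t\le-\zeta$. Hence

$$\beta_0(m|\mathcal X)\le\Delta(\mu)e^{-(m+\zeta)/\ell}.$$

Now $P(\zeta=0)=\varepsilon$, and for $i\ge1$,

$$P(\zeta=i)\le P(\chi_{-i}=1,\ \chi_{-i+1}=0)\le\varepsilon/L.$$

Thus $Ee^{-\zeta/\ell}\le\varepsilon+\varepsilon\ell/L\le2\varepsilon$, and

$$\beta_{Z|X}(m)\le2\Delta(\mu)\,\varepsilon\, e^{-m/\ell}.$$

It remains to use $e^{-u}\le r^ru^{-r}$ for $u>0$, with $r=a$ and $r=b$. □

## 4. Proofs

**Proof of Theorem 1.** Fix $K,R\ge1$. Let $J$ be the largest level with $\varepsilon_J\ge Rn^{-\kappa/\sigma}$. For large $n$ it exists and is at most $n$.

Since $\kappa/\sigma\le a/(1+a)$, we have $n\varepsilon_j^{1+1/a}\ge R\,2^{J-j}$ for $j\le J$. Sum the bounds of Lemmas 1 and 4 over $j\le J$, and add (3.4). Both sums are geometric, so

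$$P(|\hat\theta_{(j)}-\theta|>Dh_j^s\ \text{for some }j\le J)\le CR^{-a'}+CKR^{-2\sigma}+AK^{-1-b}.\tag{4.1}$$

Outside this event, $\theta$ belongs to the intervals (2.5) for all $i\le J$. The selected level is then at least $J$, and both $\theta$ and $\check\theta_n$ lie in the $J$th interval. Consequently

$$|\check\theta_n-\theta|\le2Dh_J^s\le CR^\sigma n^{-\kappa}.$$

The right side of (4.1) is made arbitrarily small by choosing first $K$ and then $R$. □

**Proof of Theorem 2.** Take an $(\varepsilon,L)$-design and put $h=\varepsilon^{1/d}$. For $0\le\eta\le\delta\le1$, with $\delta>0$, let

$$\mu_\eta\{\pm1\}=(\delta\pm\eta)/2,\qquad\mu_\eta\{0\}=1-\delta.$$

Let $\{\Theta_t\}$ be a $(\mu_\eta,\ell)$-chain independent of the design. Given both sequences, let the $Z_t$ be independent with distribution functions $G_{\Theta_t,h}(\cdot|X_t)$. Call the resulting law $P_\eta$.

Since $E\Theta_t=\eta$, Condition II (i) holds with $G=G_{\eta,h}$. Also $\Delta(\mu_\eta)\le2\delta$, and $\Theta_t$ affects $Z_t$ only if $\chi_t=1$. By Lemma 5, both $P_0$ and $P_\eta$ belong to $\mathcal P(a,b)$ if

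$$\eta\le c_1\varepsilon^\sigma,\qquad 1\le\ell\le L,\qquad\varepsilon(1-\varepsilon)L^a\le1,\qquad\delta\varepsilon\ell^b\le1.\tag{4.2}$$

Suppose the two laws of the sample are within total variation distance $1/2$. Then, under one of them, any estimator errs by at least $(p-\theta_\eta)/2$ with probability at least $1/4$ (Le Cam's two-point bound; see [13, Chapter 2]). By (3.11), it suffices to achieve this with $\eta\ge cn^{-\kappa_1}$, for each of the three terms $\kappa_1$ in (2.1).

*The second term.* Take

$$\varepsilon=\tfrac14n^{-a/(1+a)},\qquad L=\varepsilon^{-1/a},\qquad \ell=\delta=1,\qquad \eta=c_1\varepsilon^\sigma.$$

The probability that $\chi_t=1$ for some $t\in[1,n]$ is at most $\varepsilon+n\varepsilon/L\le1/2$. Outside this event the two laws agree.

For the other two terms we take $L=\ell\le n$ and bound the Kullback–Leibler divergence. The redrawing times of $\{\Theta_t\}$ cut the time axis into stretches. Together with the design, these times have the same law under $P_0$ and $P_\eta$. Given them, the sample depends on $\eta$ only through the values of $\Theta$ on the $N$ stretches that contain a time $t\in[1,n]$ with $\chi_t=1$. These values are independent with law $\mu_\eta$.

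The first such time in a stretch is either 1 or a redrawing time of one of the two chains. Hence

$$EN\le\varepsilon+2n\varepsilon/\ell\le3n\varepsilon/\ell.$$

The divergence of $\mu_\eta$ from $\mu_0$ is at most their chi-square distance $\eta^2/\delta$. So the divergence between the laws of the sample is at most $3n\varepsilon\eta^2/(\ell\delta)$. By Pinsker's inequality, we may take

$$\eta=c_1\min\Big\{\varepsilon^\sigma,\ \delta,\ \Big(\frac{\delta\ell}{n\varepsilon}\Big)^{1/2}\Big\}.\tag{4.3}$$

*The third term.* Take $\varepsilon=1$, $\ell=n^{1/(1+b)}$ and $\delta=\ell^{-b}$. Then (4.2) holds, and (4.3) gives $\eta=c_1n^{-b/(1+b)}$.

*The first term.* Take $\varepsilon=n^{-\rho}$, where $\rho=1/(2\sigma+1+\omega)$.

If $b\ge1$ or $a\ge b$, then $\omega=1/\max(a,b)$. Choose $\delta=1$ and $\ell=\varepsilon^{-\omega}$. Then (4.2) holds and $\ell/(n\varepsilon)=\varepsilon^{2\sigma}$, so $\eta=c_1\varepsilon^\sigma$.

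If $a<b<1$, then

$$\rho=\max\Big\{\frac1{2\sigma+2+(1-b)/a},\ \frac b{(1+b)(1+\sigma)}\Big\}\le\frac b{1+b}.\tag{4.4}$$

Choose

$$\ell=\min\{\varepsilon^{-1/a},\ n^{1/(1+b)}\},\qquad\delta=\varepsilon^{-1}\ell^{-b}.$$

By (4.4) and $a<b$, we have $\ell\ge\varepsilon^{-1/b}$. Thus $\delta\le1$, and (4.2) holds. Again by (4.4),

$$\frac{\delta\ell}{n\varepsilon}=\min\{n^{-1}\varepsilon^{-2-(1-b)/a},\ n^{-2b/(1+b)}\varepsilon^{-2}\}\ge\varepsilon^{2\sigma}.$$

Finally, $\ell^{1+b}\le n$ gives $\delta^2\ge\delta\ell/(n\varepsilon)$. Hence $\eta=c_1\varepsilon^\sigma=c_1n^{-\sigma\rho}$ in this case too. □

**Proof of Theorem 3.** Put

$$\ell=n^{1/(1+\gamma)},\qquad\varepsilon=\ell/n=\ell^{-\gamma},\qquad h=\varepsilon^{1/(s+d)},\qquad\eta=c_1h^s=c_1n^{-\kappa'}.$$

Then $nh^d\eta=c_1\ell$. Take the $(\varepsilon,\ell)$-design, and let $\{\Theta_t\}$ be an independent $(\mu,\ell)$-chain with $\mu$ uniform on $(0,1)$. With $G=G_{\eta,h}$ and $\Xi_t$ as in Lemma 5, define

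$$Z_t=G^{-1}\big(\chi_t\Theta_t+(1-\chi_t)\Xi_t\,\big|\,X_t\big).$$

Given $\mathcal X$, the argument of $G^{-1}$ is uniform. So Condition II holds, and by Lemma 5 the law belongs to $\mathcal P(a,b)$.

Let $E_1$ be the event that both of the following occur:

(a) the times $t\in[1,n]$ with $\chi_t=1$ form a single interval, whose length $N$ lies in $[\ell,2\ell]$;

(b) on this interval, $\Theta_t$ is constant and exceeds $(1+p)/2$.

The chain $\{\chi_t\}$ moves from 0 to 1 with probability $1/n$, and from 1 to 0 with probability $(1-\varepsilon)/\ell$. Since $\ell\to\infty$ and $\ell/n\to0$, the probability of (a) tends to $e^{-1}(e^{-1}-e^{-2})$. Given (a), the probability of (b) is at least $(1-1/\ell)^{2\ell}(1-p)/2$. Hence $P(E_1)\ge c_2>0$ for large $n$.

Let $N'$ count the $t\in[1,n]$ with $X_t\in hQ$. By Markov's inequality, the event $E_2=\{N'\le4nh^d/c_2\}$ has probability at least $1-c_2/4$.

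Put $z=\theta+c_3\eta$, where $0<c_3\le\frac23U(p)$ and $6c_1c_3/c_2\le p/4$. By (3.10) and (3.11),

$$G(z|x)\le p+\tfrac32c_3\eta\quad\text{for all }x,\qquad G(z|x)=z\le p\quad\text{for }x\notin hQ.\tag{4.5}$$

Arrange the times $t\in[1,n]$ with $\chi_t=0$ by increasing $|X_t|$. Given $\mathcal X$, the corresponding variables $I(Z_t\le z)-G(z|X_t)$ are independent and centered. Let $E_3$ be the event that all their partial sums are at most $p\ell/4$. Since $\gamma<1$, Kolmogorov's inequality gives $P(E_3^c)\le Cn/\ell^2\to0$.

Suppose that $E_1\cap E_2\cap E_3$ occurs and $n$ is large. The $N$ observations with $\chi_t=1$ are the nearest ones, and by (b) and (4.5) their responses exceed $z$. So $\hat G_{n,k}(z)=0$ for $k\le N$. For $k>N$, (4.5) gives

$$k\{\hat G_{n,k}(z)-p\}\le-pN+\tfrac32c_3\eta N'+\frac{p\ell}4\le-\frac{p\ell}2.$$

Thus $\hat\theta_{n,k}\ge\theta+c_3\eta$ for every $k$, on an event of probability at least $c_2/2$. □

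**Remark 2.** Suppose that the second bound in Condition III is strengthened to $\beta_0(m|\mathcal X)\le Am^{-b}$ *almost surely*, with $b>1$. This follows from conditional $\phi$-mixing at that rate, the type of hypothesis in Condition IV of [16]. Then Theorems 1 and 2 hold for the smaller class with $\omega=0$.

For the upper bound, take $Z^*_t=Z_t$. The conditional covariances are now summable uniformly, and $\max_t|w_t|\le C/(n\varepsilon)$. So the left side of (3.5) is at most $C/(n\varepsilon)$, which replaces Lemma 3. For the lower bound, use the model for the second term and the model with $L=\ell=\delta=1$, $\varepsilon=n^{-1/(2\sigma+1)}$. Both have conditionally independent responses.

In particular, the independent-data rate is restored when $a\ge1/(2\sigma)$. Under the averaged Condition III, by contrast, Theorem 2 rules out that rate for all finite $a$ and $b$.

## References

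[1] H. C. P. Berbee, *Random walks with stationary increments and renewal theory*, Math. Centre Tracts 112, Amsterdam, 1979.

[2] P. K. Bhattacharya and A. K. Gangopadhyay, Kernel and nearest-neighbor estimation of a conditional quantile, *Ann. Statist.*, **18** (1990), 1400–1415.

[3] P. Chaudhuri, Nonparametric estimates of regression quantiles and their local Bahadur representation, *Ann. Statist.*, **19** (1991), 760–777.

[4] N. Deb and D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

[5] H. Dette and S. Volgushev, Non-crossing non-parametric estimates of quantile curves, *J. Roy. Statist. Soc. Ser. B*, **70** (2008), 609–627.

[6] Y. Gao, Y. Hou and Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343.

[7] P. Hall and J. D. Hart, Nonparametric regression with long-range dependence, *Stochastic Process. Appl.*, **36** (1990), 339–351.

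[8] T. Honda, Nonparametric estimation of a conditional quantile for α-mixing processes, *Ann. Inst. Statist. Math.*, **52** (2000), 459–470.

[9] A. Jain, A. Orlitsky and V. Ravindrakumar, Robust estimation algorithms don't need to know the corruption level, arXiv:2202.05453.

[10] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35** (1990), 454–466.

[11] C. J. Stone, Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8** (1980), 1348–1360.

[12] J. Theiler, Spurious dimension from correlation algorithms applied to limited time-series data, *Phys. Rev. A*, **34** (1986), 2427–2432.

[13] A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, 2009.

[14] G. Viennet, Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, **107** (1997), 467–492.

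[15] Y. Yang, Nonparametric regression with dependent errors, *Bernoulli*, **7** (2001), 633–655.

[16] K. Yoshihara, Bahadur-type representation of sample conditional quantiles based on weakly dependent data, *Yokohama Math. J.*, **41** (1993).
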